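\documentclass[amsmath,amssymb,amsfonts,prl,aps,onecolumn]{revtex4}

\newcommand{\trace}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newcommand{\rk}{\mathop{\mathrm{rk}}\nolimits}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\unit}[2]{| #1 \rangle\!\langle #2 |}
\renewcommand{\section}[1]{\medskip{\em #1}---}

\begin{document}
\title{Minimum Effort: Optimal State Reconstruction at Low Noise\\ Is as Hard as Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Smolin, Gambetta and Smith showed that one diagonalization yields the maximum likelihood quantum state from expectation values measured with Gaussian noise. We ask whether some other estimator of comparable accuracy could be cheaper. Let the state be drawn from the standard random ensemble of dimension $d$ and rank $r$, and let the noise variance be an inverse polynomial no larger than $d^{-9}$. We consider arbitrary randomized algorithms that write out their estimate as a matrix. For $r=d^{1-o(1)}$, we prove that improving on the mean squared error of linear inversion by any constant factor is as hard as multiplying worst-case $d\times d$ integer matrices. For $r=d^{\alpha+o(1)}$ with $0<\alpha<1$, attaining the minimax rate in the 2-norm or the trace norm is as hard as a $d\times r$ by $r\times d$ product. Here ``as hard'' means that an estimator faster than the algebraic exponent of the product gives a multiplication algorithm that is also faster than that exponent. Known methods match both exponents. The main tool is a way to disguise the error in an approximate matrix product as Gaussian noise, in total variation, using only estimates of finitely many of its moments.
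\end{abstract}
\maketitle

{\em There is no royal road to geometry}---attributed to Euclid\\

Prior knowledge makes data more valuable, but someone has to do the computation that puts it to use. An experimenter who ignores what is known about a signal can often read off an answer at once. One who wants a better answer must work for it, and would like to know how much of that work is unavoidable.

Quantum state tomography presents this choice in a clean form. Linear inversion of the $d^2$ Pauli expectation values takes nearly linear time, $d^{2+o(1)}$, and ignores both positivity and rank. Maximum likelihood (ML) estimation \cite{hradil} can be much more accurate, but was long a computational bottleneck. Smolin, Gambetta and Smith \cite{sgs} showed that under Gaussian noise it amounts to shifting and truncating the eigenvalues of the linear inversion estimate. Their estimator was later found to have essentially optimal error at every rank \cite{kx,xk,gkkt}, and the diagonalization it needs can be done in nearly the time of a matrix product \cite{banks}. The search for faster reconstruction has continued \cite{shang,bkf}, and for pure states nearly optimal running time has been reached \cite{grewal}. For mixed states one may still ask whether the effort in \cite{sgs} is really the minimum.

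It would not be enough to show that the ML state is hard to compute on specially constructed data. An experimenter has random data, and would accept any estimate that is about as close to the truth. The hardness results we know of do not cover this situation. Those for tomography \cite{suess,meiburg}, and those relating spectral problems to matrix multiplication \cite{mw,mnsuw}, use worst-case inputs. Reductions from worst-case to average-case linear algebra \cite{blr,gss,gnsss} mostly concern prescribed functions over finite fields. Computational lower bounds for statistical problems \cite{br,mawu} usually assume that another average-case problem is hard, and aim to exclude polynomial time altogether.

Our main result is that, when the noise is polynomially small, every accurate estimator that writes out its answer can be used to multiply arbitrary matrices. The estimator only needs to work on average, for a standard random state and exactly Gaussian noise. At rank $d^{1-o(1)}$, a one percent improvement over linear inversion is enough.

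We begin by stating the theorems and reducing matrix multiplication to a batch of smaller products. We then show that the average response of any estimator to a small, randomly rotated perturbation is nearly a polynomial in that perturbation, and use this to manufacture Gaussian noise. After that we give the algorithm, prove it correct, and count its cost.

\section{Reduction to a batch of Gram matrices}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert-Schmidt and trace norms. Let $\{\sigma_i\}$ be a Hermitian operator basis with $\trace\sigma_i\sigma_j=d\delta_{ij}$. Suppose each $m_i$ equals $\trace\sigma_i\rho$ plus independent Gaussian noise of variance $v$. Linear inversion gives
\begin{equation}
\mu=\frac1d\sum_i m_i\sigma_i=\rho+\sqrt v\,G .
\label{model}
\end{equation}
Here and below $G$ is a GUE matrix: its coordinates in an orthonormal basis of the Hermitian matrices are independent centered Gaussians of variance $1/d$. Thus $\|G\|\to2$, and linear inversion has mean squared error $\Ex\|\mu-\rho\|_2^2=vd$. (In \cite{sgs} $\mu$ has trace one. An estimator designed for that convention can be run on (\ref{model}) after resetting the trace.)

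The ML state $\hat\rho$ is the density matrix nearest to $\mu$. If $\rho$ has rank $r$, then $\Delta=\hat\rho-\rho$ is traceless with at most $r$ negative eigenvalues, so $\|\Delta\|_1\le2\sqrt r\|\Delta\|_2$. Convexity gives $\|\Delta\|_2^2\le\sqrt v\trace G\Delta$, and therefore
\begin{equation}
\|\Delta\|_2^2\le4rv\|G\|^2,\qquad \|\Delta\|_1\le4r\sqrt v\,\|G\| .
\label{rates}
\end{equation}
At small noise these are the minimax rates \cite{kx}. By a {\em random state of rank $r$} we mean $ZZ^\dagger/\|Z\|_2^2$, where $Z$ is a $d\times r$ matrix of independent standard complex Gaussians \cite{zs}.

Running time is measured on a randomized random access machine with words of logarithmic length. An {\em estimator} is any algorithm that reads the entries of $\mu$ and writes all entries of a Hermitian matrix $\hat\rho$, using $b=d^{o(1)}$ bits per entry. Its output need not be a state. The parameters $r,v,b$ are functions of $d$ computable in time polynomial in $d$, and accuracy is required only when $d$ is a large power of two.

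Let $\omega(\alpha)$ be the algebraic exponent, in characteristic zero, of multiplying an $N\times N^\alpha$ matrix by an $N^\alpha\times N$ matrix. It is unchanged by permuting the three dimensions. It is convex and nondecreasing, with $\omega(0)=2$, and \cite{lr}
\begin{equation}
\omega(c)-c\to1\qquad(c\to\infty).
\label{LR}
\end{equation}
Recent work gives $\omega(1)\le9/4$ \cite{openai}, and more generally $\omega(\alpha)\le1+\alpha+1/(4\alpha)$ for $\alpha\ge1/2$ \cite{uznanski}. Our proofs do not depend on these values. When a running time is expressed through $\omega$, an $o(1)$ in the exponent stands for an arbitrarily small constant.

\medskip
\noindent{\bf Theorem 1}:
Let $\alpha\in(0,1]$ be rational, $r=d^{\alpha+o(1)}\le d$, and $d^{-O(1)}\le v\le d^{-9}$. Let $\rho$ be a random state of rank $r$ and let $\mu$ be given by (\ref{model}). Suppose an estimator runs in time $O(d^\tau)$ and satisfies one of the following, for a constant $\delta\in(0,1)$.
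\begin{enumerate}
\item[(a)] $\alpha=1$ and $\Ex\|\hat\rho-\rho\|_2^2\le(1-\delta)vd$.
\item[(b)] $\alpha<1$ and, with probability at least $\delta$, either $\|\hat\rho-\rho\|_2^2\le rv\,d^{o(1)}$ or $\|\hat\rho-\rho\|_1\le r\sqrt v\,d^{o(1)}$.
\end{enumerate}
If $\tau<\omega(\alpha)$, then for some $\gamma>0$ a bounded-error algorithm multiplies any $N\times N^\alpha$ and $N^\alpha\times N$ matrices of $O(\log N)$-bit integers in time $O(N^{\omega(\alpha)-\gamma})$. In case (a), moreover, for every $\tau'>\tau$ a sufficiently large polynomial number of such products can be computed in time $O(N^{\tau'})$ each.

\medskip
No multiplication algorithm that beats the algebraic exponent is known. For $\alpha=1$ one would refute the strong triangle conjecture \cite{avw}. By (\ref{rates}), the ML estimator satisfies (b), and it satisfies (a) when $d^{1-o(1)}\le r\le d/20$. The exponent in Theorem 1 cannot be raised, because of the following consequence of randomized subspace iteration \cite{hmt}. We include a short proof later.

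\medskip
\noindent{\bf Theorem 2}:
Given $r=d^{\alpha+o(1)}\le d$ and $d^{-O(1)}\le v\le1$, there is an estimator with running time $d^{\omega(\alpha)+o(1)}$ such that, for every state of rank at most $r$, with probability at least $0.99$ both $\|\hat\rho-\rho\|_2^2=O(rv)$ and $\|\hat\rho-\rho\|_1=O(r\sqrt v)$.

\medskip
We now set up the proof of Theorem 1. Fix a small rational $\epsilon\in(0,1/20]$, to be chosen at the end, and put
\begin{equation}
\theta=d^{-\epsilon},\qquad K=\lceil1/\epsilon\rceil,\qquad
n=\begin{cases}d/\log d&\text{in case (a),}\\ d\,\theta^{6/(1-\alpha)}&\text{in case (b),}\end{cases}
\qquad r'=\min\{r,n^\alpha\}.
\label{params}
\end{equation}
Then $n=o(d)$, $\theta^K\le1/d$ and $r'=n^\alpha d^{-o(1)}$. We ignore the rounding of dimensions to integers and take $d$ large. Implicit constants may depend on $\epsilon,\alpha,\delta$.

\medskip
\noindent{\bf Subproblem 1}:
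Given $d^c$ matrices $W_0\in\{0,1\}^{n\times r'}$, where $c$ is a constant of our choosing, compute all the Gram matrices $W_0W_0^\dagger$, with failure probability smaller than any inverse polynomial.

\medskip
\noindent{\bf Lemma 1}:
If Subproblem 1 can be solved in time $O(n^{\omega(\alpha)-\gamma_0})$ per matrix, with $0<\gamma_0\le\omega(\alpha)-2$, then the first conclusion of Theorem 1 holds.

\noindent{\em Proof:}
Choose $d$ so that $N/n=\Theta(d^c)$ and $N/n\ge d^c$. Cut the factors into blocks of size $n\times n^\alpha$ and $n^\alpha\times n$. For any $\epsilon'>0$, recursive use of a fixed bilinear algorithm over $\mathbb Q$ reduces the product to $O((N/n)^{\omega(\alpha)+\epsilon'})$ products and linear combinations of blocks \cite{bcs}. After denominators are cleared, all entries have $O(\log N)$ bits. The block products can be computed independently of one another.

Separating signs and binary digits, and cutting further, turns each block product into $d^{o(1)}$ products $AB$ of $0/1$ matrices of sizes $n/2\times r'$ and $r'\times n/2$. If $W_0$ is $A$ stacked on $B^\dagger$, then $AB$ is a block of $W_0W_0^\dagger$. We solve these in batches of $d^c$. The total time is $N^{\omega(\alpha)}d^{c\epsilon'+o(1)}n^{-\gamma_0}$. Since $n=N^{\Omega(1)}$, a small enough $\epsilon'$ gives the claim. $\Box$

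\medskip
Our plan for Subproblem 1 is to keep an approximation $C$ to $WW^\dagger$, where $W$ is a multiple of $W_0$, and to improve it repeatedly. We present $WW^\dagger$ to the estimator as a state and the error
\[
E=C-WW^\dagger
\]
as noise. We cannot afford to write down $E$, though we can multiply it by thin matrices. The difficulty is that $E$ is made of the estimator's own earlier mistakes, while the estimator may fail on any input that it can distinguish from (\ref{model}).

\section{Simple form for the response}
Throughout, $U$ is a Haar random $d\times d$ unitary, independent of $G$. The next lemma is the basis of the whole argument. Its identity (\ref{DK}) is an analogue, for equivariant maps, of the Daleckii-Krein formula for matrix functions \cite{bhatia}.

\medskip
\noindent{\bf Lemma 2}:
Let $g$ be a measurable map of at most polynomial growth from $d\times d$ Hermitian matrices to themselves. Let $1/2\le s\le1$, let $X$ be Hermitian with $\|X\|\le\eta\le1$, and put
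\[
H=UXU^\dagger+sG,\qquad F(X)=\Ex[U^\dagger g(H)U],\qquad\Gamma^2=\Ex\|g(H)\|_2^2 .
\]
For each fixed $J\ge0$ there is a real polynomial $q$ of degree at most $J$, with coefficients $O(\Gamma/\sqrt d)$, such that
\begin{equation}
\|F(X)-q(X)\|_2=O(\eta^{J+1}\Gamma).
\label{poly}
\end{equation}
The polynomial may depend on $X$, but the constants depend only on $J$. For $J=1$ its slope has modulus at most $\Gamma/(s\sqrt{d-1})$.

\noindent{\em Proof:}
Gaussian smoothing makes $F$ infinitely differentiable. Let $F_l$ be its $l$th derivative at $X$, extended to a complex multilinear map. Invariance of Haar measure gives $F(VXV^\dagger)=VF(X)V^\dagger$ for unitary $V$. We may therefore take $X=\diag(\lambda_i)$, and then $F(X)=\diag(h_i)$ for some real $h_i$. By continuity and compactness we may assume that the $\lambda_i$ are distinct.

Write $h[i_0,\dots,i_l]$ for the divided difference of the values $h_i$ at the nodes $\lambda_{i_0},\dots,\lambda_{i_l}$. We claim that for distinct indices
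\begin{equation}
f(i_0,\dots,i_l):=\langle i_0|F_l\big(\unit{i_0}{i_1},\dots,\unit{i_{l-1}}{i_l}\big)|i_l\rangle=h[i_0,\dots,i_l].
\label{DK}
\end{equation}
The infinitesimal form of equivariance is $F_1([A,X])=[A,F(X)]$. It holds for anti-Hermitian $A$, and hence for all $A$ by linearity. Taking $A=\unit{i_0}{i_1}$ proves (\ref{DK}) for $l=1$. For $l\ge2$, differentiating this identity in $X$ gives
\[
F_l([A,X],B_1,\dots,B_{l-1})+\sum_{j}F_{l-1}(B_1,\dots,[A,B_j],\dots,B_{l-1})=[A,F_{l-1}(B_1,\dots,B_{l-1})].
\]
Take $B_j=\unit{i_j}{i_{j+1}}$. Then $[A,X]=(\lambda_{i_1}-\lambda_{i_0})A$, $[A,B_1]=\unit{i_0}{i_2}$, and $[A,B_j]=0$ for $j>1$. The $(i_0,i_l)$ entry reads
\[
(\lambda_{i_1}-\lambda_{i_0})f(i_0,\dots,i_l)+f(i_0,i_2,\dots,i_l)=f(i_1,\dots,i_l).
\]
This is the recursion for divided differences, so (\ref{DK}) follows by induction.

Next write $F(X)=\Ex[U^\dagger g(U(X+sG)U^\dagger)U]$. For fixed $U$, the $l$th partial derivatives of the Gaussian average are $(\sqrt d/s)^l$ times the inner products of the integrand with the Hermite polynomials of degree $l$. Bessel's inequality, followed by Jensen's inequality for $U$, gives
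\[
\sum\|F_l(B_1,\dots,B_l)\|_2^2\le l!\,(d/s^2)^l\,\Gamma^2,
\]
where each $B_j$ runs over an orthonormal Hermitian basis. The sum is the same in the orthonormal basis $\unit ij$. Keeping only the entries in (\ref{DK}), we get
\begin{equation}
\sum_{i_0,\dots,i_l\ \mathrm{distinct}}h[i_0,\dots,i_l]^2\le l!\,(d/s^2)^l\,\Gamma^2 .
\label{bessel}
\end{equation}
So a divided difference of any fixed order, at uniformly random distinct indices, has mean square $O(\Gamma^2/d)$. For $l=1$ the mean square is at most $\Gamma^2/(s^2(d-1))$.

Choose distinct $j_0,\dots,j_J$ at random and form Newton's interpolating polynomial
\[
\tilde q(x)=\sum_{l=0}^Jh[j_0,\dots,j_l]\prod_{p<l}(x-\lambda_{j_p}).
\]
It is exact at its nodes. At any other index,
\[
|h_i-\tilde q(\lambda_i)|\le(2\eta)^{J+1}\,|h[j_0,\dots,j_J,i]| .
\]
By (\ref{bessel}), $\tilde q$ satisfies all the asserted bounds in mean square. Its average $q$ satisfies them by Jensen's inequality. $\Box$

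\medskip
We first use Lemma 2 to show that any small matrix can be completed to one that is statistically indistinguishable from noise. Related comparisons are known between Wishart and Gaussian matrices \cite{bder}, and between unitarily invariant ensembles of states \cite{fow}. Here one block is arbitrary, and the completion must be found without seeing it.

Call a GUE spectrum $\nu=(\nu_1,\dots,\nu_d)$ {\em typical} if $\max|\nu_i|\le3$ and its first $2K$ empirical moments are within a sufficiently small constant, depending on $K$, of those of the semicircle law. This fails with probability $e^{-\Omega(d)}$ \cite{agz}. From now on $s=\sqrt{1-\theta^2}$.

\medskip
\noindent{\bf Lemma 3}:
Let $E$ be an $n\times n$ Hermitian matrix with $\|E\|\le2\theta$, and suppose $|p_j-\trace E^j|\le\xi$ for $1\le j\le K$. Let $\nu$ be a GUE spectrum conditioned to be typical. From $\nu$ and the $p_j$ alone one can compute a real diagonal matrix $D$ of size $d-n$ with the following properties.
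\begin{enumerate}
\item[(i)] $\|D\|\le4\theta$, and every real polynomial $q$ of degree at most $K$ obeys $\max_{|x|\le4\theta}|q(x)|=O(\|q(D)\|_1/d)$.
\item[(ii)] Averaged over $\nu$, the law of $H=U(E\oplus D)U^\dagger+sG$ is within total variation distance $O(\xi+\theta)$ of the GUE.
\end{enumerate}

\noindent{\em Proof:}
Truncating $p_j$ if necessary, assume $|p_j|\le n(2\theta)^j$. Split $\diag(\nu)=\Lambda_0\oplus\Lambda$, with $\Lambda_0$ of size $n$. For $z\in\mathbb R^K$ define
\[
\Lambda(z)=\Lambda+\sum_{l=0}^{K-1}z_l\Lambda^l,\qquad\Psi_j(z)=\frac1d\trace\Lambda(z)^j\quad(1\le j\le K).
\]
The moment matrices of the semicircle law are positive definite. Since $\nu$ is typical and $n=o(d)$, the matrix $(d^{-1}\trace\Lambda^{i+j})_{0\le i,j\le K}$ is bounded below by a positive constant. Now $\partial\Psi_j/\partial z_l=jd^{-1}\trace\Lambda^{j-1+l}$ at $z=0$, so this Jacobian has a bounded inverse. The second derivatives of $\Psi$ are bounded for $|z|\le1$. Thus $\Psi$ has a smooth inverse, with bounded derivative, on a ball of constant radius about $\Psi(0)$. Newton's iteration with the Jacobian frozen at $0$ converges to it geometrically.

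For $0\le t\le1$ let $E_t=(1-t)\theta\Lambda_0+tE$ and
\[
y_j(t)=\frac{1}{d\theta^j}\Big[\theta^j\sum_i\nu_i^j-\trace E_t^j+t(\trace E^j-p_j)\Big].
\]
We have $y(0)=\Psi(0)$ and $|\dot y|=O(n/d)$. So $z(t)=\Psi^{-1}(y(t))$ is defined, and both $z$ and $\dot z$ are $O(n/d)$. Put
\[
X_t=E_t\oplus\theta\Lambda(z(t)),\qquad D=\theta\Lambda(z(1)).
\]
The terms $\trace E^j$ cancel in $y(1)$, so $D$ depends only on $\nu$ and the $p_j$. By construction,
\begin{equation}
\|X_t\|\le4\theta,\qquad\|\dot X_t\|_2=O(\theta\sqrt d),\qquad\Big|\frac{d}{dt}\trace X_t^j\Big|=|\trace E^j-p_j|\le\xi .
\label{path}
\end{equation}

For (i), let $Q=\max_{|x|\le4\theta}|q(x)|$. The moment matrix of $D/\theta$ differs by $o(1)$ from that of $\Lambda$, so it too is bounded below. Hence $dQ^2=O(\trace q(D)^2)$. Also $\trace q(D)^2\le Q\|q(D)\|_1$, which gives (i).

For (ii), let $\phi$ be measurable with $0\le\phi\le1$, and put $\Phi(X)=\Ex\,\phi(UXU^\dagger+sG)$. Split $sG$ into two independent parts of amplitude $s'=s/\sqrt2\ge1/2$. The function $\phi_1(M)=\Ex\,\phi(M+s'G)$ has $\|\nabla\phi_1\|_2\le2\sqrt d$, by Gaussian integration by parts, and
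\[
\nabla\Phi(X)=\Ex[U^\dagger\,\nabla\phi_1(UXU^\dagger+s'G)\,U].
\]
Apply Lemma 2 with $g=\nabla\phi_1$ and $J=K-1$. It expresses $\nabla\Phi(X_t)$ as a polynomial in $X_t$ with coefficients $O(1)$, plus a remainder of 2-norm $O(\theta^K\sqrt d)$. Since $j\trace X_t^{j-1}\dot X_t=\frac{d}{dt}\trace X_t^j$, Eq.~(\ref{path}) gives
\[
\Big|\frac d{dt}\Phi(X_t)\Big|=O(\xi+d\theta^{K+1})=O(\xi+\theta).
\]
Finally, $X_1=E\oplus D$ and $X_0=\theta\diag(\nu)$. Without the conditioning on $\nu$, the matrix $UX_0U^\dagger+sG$ would be exactly GUE. The conditioning changes its law by $e^{-\Omega(d)}$. $\Box$

\medskip
Lemma 3 needs a bound on $\|E\|$, which the estimator does not promise. We obtain one by removing the large eigenvalues of $E$ with a standard sketch \cite{hmt,cnw}. Define the effective rank $\rk_\theta E=\trace[E^2(E^2+\theta^2)^{-1}]$. A {\em sketch} is an $n\times k$ matrix $S$ of independent centered real Gaussians of variance $1/k$. The next lemma holds for any $n$ and any $\theta>0$, with an absolute constant.

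\medskip
\noindent{\bf Lemma 4}:
Suppose $\rk_\theta E\le\beta k$ with $\beta\le1$. Let $S$ be a sketch, $P=ES$, and
\begin{equation}
R=\theta^2(\theta^2+PP^\dagger)^{-1}=I-P(\theta^2+P^\dagger P)^{-1}P^\dagger .
\label{R}
\end{equation}
Then $0\le R\le I$, and with probability $1-O(\sqrt\beta)$ we have $\|RE\|\le2\theta$ and $\|RE\|_2^2\le2\theta^2k$.

\noindent{\em Proof:}
The sample covariance of $k$ independent centered real Gaussian vectors with covariance $\Sigma$ has expected operator norm error $O(\sqrt{\|\Sigma\|\trace\Sigma/k}+\trace\Sigma/k)$ \cite{kl}. Let $T=(E^2+\theta^2)^{-1/2}E$, so that $\|T\|\le1$ and $\trace T^2\le\beta k$. Apply the bound to the columns of $\sqrt k\,TS$, viewed in $\mathbb R^{2n}$. As $|\langle x,y\rangle|^2=(\mathrm{Re}\langle x,y\rangle)^2+(\mathrm{Re}\langle ix,y\rangle)^2$, this gives $\Ex\|T(SS^\dagger-I)T\|=O(\sqrt\beta)$.

With probability $1-O(\sqrt\beta)$ that norm is at most $1/2$, and then $PP^\dagger+\theta^2\ge(E^2+\theta^2)/2$. It follows that $R^2\le R\le2\theta^2(E^2+\theta^2)^{-1}$, so $ER^2E\le2\theta^2T^2$. Take the norm and the trace. $\Box$

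\section{Fast algorithm for Subproblem 1}
Let $k=\theta n^\alpha$. In case (a) put $m=\theta^{-4}$ and $\chi=(1-\delta/4)^{-1}$. In case (b) put $m=1$ and $\chi=1/\theta$.

In case (a) we also project the estimator's output onto the 2-norm ball of radius $2\sqrt{vd}$ about $\mu$. This ball contains $\rho$ except with exponentially small probability, so the mean squared error stays below $(1-\delta+o(1))vd$.

The following steps are run for each $W_0$ in the batch. As before $E=C-WW^\dagger$, and the subscript $11$ denotes the upper left $n\times n$ block. The mask $Z$ in step 4 plays the role of a multiplication triple in the sense of Beaver \cite{beaver}, and step 3 is the Girard-Hutchinson trace estimator \cite{hutch}.

\begin{enumerate}
\item Set $a=d^{-3}$, $W=\sqrt a\,W_0$ and $C=0$.
\item Draw a sketch and define $R$ by (\ref{R}). Subtract the low-rank matrix $E-RER$ from $C$, so that the error becomes $RER$. If $a=1$, round the entries of $C$ to the nearest integers and stop.
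\item Draw a new sketch $S$ and compute $p_j=\trace S^\dagger E^jS$ for $1\le j\le K$.
\item Make $m$ independent {\em queries}, as follows. Draw a GUE spectrum $\nu$ and compute $D$ from Lemma 3. Draw $U$, two GUE matrices $G,G'$, and a $d\times r$ matrix $Z$ of independent centered complex Gaussians of variance $u=(1+\theta)/(dr\sqrt v)$. Let $\bar W$ be $W$ padded with zeros to size $d\times r$, and put
\[
V=U\bar W+Z,\qquad w=\|V\|_2^2,\qquad L=U\bar WZ^\dagger+Z\bar W^\dagger U^\dagger+ZZ^\dagger .
\]
Abandon the run unless $\nu$ is typical and $1\le w\sqrt v\le1+2\theta$. Give the estimator the input
\[
\mu=\frac1w\big[U(C\oplus D)U^\dagger+L+sG\big]+\sqrt{v-w^{-2}}\;G',
\]
and from its output $\hat\rho$ form the answer $[U^\dagger(w\hat\rho-L)U]_{11}$.
\item Replace $C$ by the average of the $m$ answers. In case (a), add a multiple of the identity so that $\trace C=\|W\|_2^2$.
\item Multiply $a$ and $C$ by $\min\{\chi,1/a\}$, and $W$ by the square root of this factor. Return to step 2.
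\end{enumerate}

\noindent{\bf Lemma 5}:
For every $W_0$, the algorithm outputs $W_0W_0^\dagger$ with probability bounded below by a positive constant.

\noindent{\em Proof:}
We maintain the following invariant on entry to step 2:
\begin{equation}
\text{(a)}\quad\|E\|_2\le\theta^{7/4}\sqrt d,\qquad\qquad\text{(b)}\quad\rk_\theta E\le\theta^{1/3}k .
\label{inv}
\end{equation}
It holds initially, when $\|E\|_2\le1/d$. In case (a) it gives $\rk_\theta E\le\theta^{3/2}d\le\theta^{1/3}k$, so Lemma 4 applies in both cases. Except with probability $O(\theta^{1/6})$, step 2 leaves
\[
\|E\|\le2\theta,\qquad\|E\|_2^2\le2\theta^2k,
\]
and it never increases $\|E\|_2$. If $a=1$, the rounding is then correct. Otherwise, each $p_j$ in step 3 has mean $\trace E^j$ and variance at most $2\|E^j\|_2^2/k\le4\theta^2$. Except with probability $O(\theta)$, Lemma 3 applies with $\xi=\sqrt\theta$. Condition on any history for which all this holds.

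Consider one query. Put $X=E\oplus D$, $H=UXU^\dagger+sG$ and $\rho=VV^\dagger/w$. Since $VV^\dagger=U\bar W\bar W^\dagger U^\dagger+L$, the input is
\begin{equation}
\mu=\rho+H/w+\sqrt{v-w^{-2}}\;G',
\label{input}
\end{equation}
and the answer is
\begin{equation}
WW^\dagger+Y_{11},\qquad\text{where}\quad Y=U^\dagger\Xi U,\quad\Xi=w(\hat\rho-\rho).
\label{answer}
\end{equation}

Given everything except $Z$, the law of $V$ is a translate of that of $Z$. Their relative entropy is $\|W\|_2^2/u\le(dr)^2\sqrt v\le d^{-1/2}$. By Pinsker's inequality and Gaussian concentration, at a cost of $O(d^{-1/4})$ in probability per query we may make two replacements. We take $\nu$ conditioned to be typical. We also take $V$ in (\ref{input}) and (\ref{answer}) to be an independent copy of $Z$, conditioned on $1\le w\sqrt v\le1+2\theta$. There are $O(d^{1/5}\log d)$ queries in the whole run, so the total cost is $o(1)$.

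Now $\rho$ is a random state of rank $r$, independent of $w$, $\nu$, $U$ and $H$. This has two consequences. First, the conditional law of $\Xi$ given $(\nu,U,G)$ depends only on $H$, so Lemma 2 applies to its conditional moments. Second, if $H$ were exactly GUE, then $(\rho,\mu)$ would have exactly the law in Theorem 1, for each value of $w$. By Lemma 3, the true law of $H$ differs from the GUE by $o(1)$.

{\em Case (a).} The projection of $\hat\rho$ ensures that $\|\Xi\|_2\le4\sqrt d+\|H\|_2+2\|G'\|_2$. So $\Ex\|\Xi\|_2^4=O(d^2)$ under both laws of $H$, and the change of law alters $\Ex\|\Xi\|_2^2$ by $o(d)$. Therefore
\[
\Ex\|\Xi\|_2^2\le(1-\delta+o(1))\,d .
\]
For each $\nu$ apply Lemma 2 with $g(H)=\Ex[\Xi|H]$ and $J=1$. Taking the upper left block and averaging over $\nu$ gives
\[
\Ex\,Y_{11}=q_0I+q_1E+E',\qquad|q_1|\le\sqrt{1-\delta+o(1)}\le1-\delta/3,\qquad\|E'\|_2=O(\theta^2\sqrt d).
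\]
The average of $m$ independent copies of $Y_{11}$ has mean squared deviation at most $d/m=\theta^4d$. Except with probability $\theta^{1/4}$, it is within $\theta^{15/8}\sqrt d$ of its mean. The trace correction in step 5 projects the error onto the traceless matrices, which removes $q_0I$. The new error thus has 2-norm at most
\[
(1-\delta/3+o(1))\,\theta^{7/4}\sqrt d .
\]
After step 6 it satisfies (\ref{inv}). There are $O(\log d)$ rounds, so the run succeeds with probability $1-o(1)$.

{\em Case (b).} Here we show that the block we care about receives only its proportional share of the estimator's error. The convex function $\psi(x)=\sqrt{1+x^2}-1$ obeys
\[
\frac{x^2}{2(1+x^2)}\le\psi(x)\le\min\{|x|,x^2\}.
\]
So for some $\kappa=r\,d^{o(1)}$ the event ${\cal G}=\{\trace\psi(\Xi)\le\kappa\}$ has probability at least $\delta-o(1)$.

For each $\nu$ apply Lemma 2 with $g(H)=\Ex[\psi(\Xi)1_{\cal G}|H]$ and $J=K$. The matrix $F(X)=\Ex[\psi(Y)1_{\cal G}|\nu]$ is positive with trace at most $\kappa$, and $\Gamma\le\kappa$. Hence
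\[
\|F(X)-q(X)\|_2=O(\theta^{K+1}\kappa)\le\kappa/d,
\]
and so $\|q(D)\|_1\le\|q(X)\|_1\le2\kappa$. By Lemma 3(i), $\|q(E)\|=O(\kappa/d)$, which gives $\trace F(X)_{11}=O(\kappa n/d)$.

Jensen's inequality, applied to each eigenvector of $Y_{11}$, shows that $\trace\psi(Y_{11})\le\trace[\psi(Y)_{11}]$. Averaging over $\nu$,
\[
\Ex[1_{\cal G}\trace\psi(Y_{11})]=O(\kappa n/d).
\]
By Markov's inequality, $\trace\psi(Y_{11})\le(\kappa n/d)\log d$ with probability at least $\delta-o(1)$. The choice of $n$ in (\ref{params}) makes $d^\alpha n/d=\theta^6n^\alpha$. So on this event
\[
\rk_\theta(Y_{11}/\theta)\le2\theta^{-4}\trace\psi(Y_{11})\le\theta^2n^\alpha d^{o(1)}=\theta k\,d^{o(1)},
\]
and (\ref{inv}) holds after step 6. There are $\lceil3/\epsilon\rceil$ rounds, so the run succeeds with probability at least $\delta^{\lceil3/\epsilon\rceil}-o(1)$. $\Box$

\medskip
To solve Subproblem 1, repeat the algorithm $\log^2d$ times and check each output by Freivalds' test \cite{freivalds} with $\log^2d$ vectors. Every matrix in the batch then gets a correct, verified answer, except with probability smaller than any inverse polynomial.

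\section{Efficiency of the algorithm}
Step 4 contains full $d\times d$ products, which would seem to defeat its purpose. This is why we work with a batch. We use the {\em same} random $\nu,U,Z,G,G'$ in corresponding queries for all $d^c$ matrices. Lemma 5 concerns one matrix at a time, so it is unaffected.

Every product in step 4 now has a factor common to the whole batch. Placing the other factors side by side turns $d^c$ such products into a single product of dimensions $d$, $d$ and $d^{c+1}$. By (\ref{LR}), for large $c$ this costs $O(d^{2+\epsilon})$ per matrix. Drawing the shared random objects takes a fixed polynomial time, which is also absorbed when $c$ is large. Computing $D$ takes time $d^{1+o(1)}$.

Steps 2 and 3 use $E$ only through products with $n\times k$ matrices, which we evaluate as $CP-W(W^\dagger P)$. The $k\times k$ matrix inverted in (\ref{R}) has polynomial condition number, so Newton's iteration inverts it with $O(\log d)$ products. In all these products one dimension is at most $k\le n^{\alpha-\epsilon}$ and the other two are at most $n$.

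It is enough to carry $B=(b+\log d)^2=d^{o(1)}$ bits. To see this, start a round from the stored $W$ and $C$, satisfying (\ref{inv}), and compare it with the exact round. Outside an event of negligible probability, the random objects can be sampled to $B$ bits in polynomial time, and our own operations amplify errors by at most $(2^bd)^{O(1)}$. The estimator may be discontinuous, but it sees only $b$ bits of each entry of $\mu$. Because of the term $sG/w$, each real coordinate of the exact $\mu$ has density at most $d^{O(1)}$. The computed and exact inputs therefore round to the same string, except with probability $2^{-B}(2^bd)^{O(1)}$. The remaining errors are far smaller than the slack with which (\ref{inv}) was restored. A run that overflows is abandoned.

The time per matrix in Subproblem 1 is thus at most
\begin{equation}
d^{o(1)}\Big[d^{4\epsilon}\big(d^\tau+d^{2+\epsilon}\big)+n^{\omega(\alpha-\epsilon)}\Big].
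\label{cost}
\end{equation}

\noindent{\em Proof of Theorem 1:}
An estimator writes $d^2$ entries, so $\tau\ge2$. Suppose $\tau<\omega(\alpha)$. Since $\log n/\log d$ can be made arbitrarily close to $1$ by taking $\epsilon$ small, we can fix $\epsilon<\alpha$ so that the first term of (\ref{cost}) is polynomially smaller than $n^{\omega(\alpha)}$. The second term is too, because convexity gives
\[
\omega(\alpha-\epsilon)\le\omega(\alpha)-\frac\epsilon\alpha\big(\omega(\alpha)-2\big)<\omega(\alpha).
\]
Lemma 1 yields the first conclusion.

For the last assertion, let $\omega_*$ be the infimum of the exponents per product attainable on polynomially large batches of square integer products. In case (a), cut each product in steps 2 and 3 into $O(\theta^{-2})$ square products of size $k$, and compute these in batches as well. Since $n$ and $r'$ are $d^{1-o(1)}$, we obtain
\[
\omega_*\le\max\{\tau+4\epsilon,\ 2+5\epsilon,\ 2\epsilon+(1-\epsilon)\omega_*\}
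\]
for every small $\epsilon$. If $\omega_*>\tau\ge2$, all three terms are less than $\omega_*$ when $\epsilon$ is small. Hence $\omega_*\le\tau$. $\Box$

\medskip
\noindent{\em Proof of Theorem 2:}
With probability $1-o(1)$ we have $\|G\|\le3$, and then at most $r$ eigenvalues of $\mu$ exceed $3\sqrt v$ in modulus. Let $M=\mu/(6\sqrt v)$ and $\ell=\log_2d$, so that $\rk_1(M^\ell)\le r+1$. Apply Lemma 4 to $M^\ell$, with $n=d$, $\theta=1$, and $k$ a large constant times $r$. With overall probability at least $0.99$, $\|M^\ell R\|\le2$ as well.

For $\|x\|\le1$, Jensen's inequality gives $\|Mx\|\le\|M^\ell x\|^{1/\ell}$, so $\|\mu R\|\le12\sqrt v$. The estimate $\hat\rho=\mu-R\mu R$ has rank at most $2k$ and satisfies $\|\hat\rho-\rho\|\le15\sqrt v$. Both error bounds follow. The computation takes $O(\log^2d)$ products of dimensions $O(d)$, $O(d)$ and $O(r)$, on numbers of polylogarithmic length. $\Box$

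\section{Discussion}
Theorem 1 also holds, with the same hypotheses, for estimators that receive actual counts. Suppose each nonidentity Pauli string is measured projectively $1/v$ times, and write $x_i=\trace\sigma_i\rho$. We can imitate the counts from (\ref{model}) in time $d^{2+o(1)}$, by recovering the $m_i$ with a fast Walsh-Hadamard transform and rounding $(1+m_i)/(2v)$ to an integer. A random state of rank $r$ is a marginal of a Haar random pure state in dimension $dr$, so $\Ex\sum_ix_i^4=O(r^{-2})$. In particular all $|x_i|\le1/2$ with probability $1-o(1)$. Changing the variances from $v$ to $v(1-x_i^2)$ then costs $O(\sum_i x_i^4)$ in relative entropy. Each rounded Gaussian with the correct variance is within total variation distance $O(\sqrt v)$ of the binomial \cite{prokhorov}. The total distance is $O(1/r+d^2\sqrt v)=o(1)$. This transfers hypothesis (b) directly, with a slightly smaller $\delta$. It transfers (a) after projecting the output onto a ball about the linear inversion estimate, as above.

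Nothing in the reduction is specific to physics. Equation (\ref{model}) with our prior is the problem of denoising a normalized Wishart matrix, whose optimal error has been studied at extensive rank \cite{mkmz}. Theorem 1 bounds the running time of any method for it at small noise, spectral or otherwise, from a worst-case assumption alone.

The result has limits. It concerns exponents, and it says nothing for $\alpha\le1/2$, where $\omega(\alpha)=2$. It needs the estimate as an explicit matrix, so it does not cover an algorithm that returns only a factorization. For $\alpha<1$ we have not shown that a mere constant-factor improvement over linear inversion is hard. Finally, the condition $v\le d^{-9}$ corresponds to a large, though polynomial, number of measurements. It is used to hide $W$ behind $Z$, and we have not optimized it. The theorem does constrain every estimator that claims optimal accuracy at all noise levels. It leaves open whether one designed only for constant trace-norm error could be faster.

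Within these limits, and provided integer matrices cannot be multiplied faster than the algebraic exponent allows, the question of minimum effort has a sharp answer. For random states of rank $d/20$, the error of linear inversion is available in time $d^{2+o(1)}$, while $99$ percent of that error already requires the exponent $\omega(1)$. That exponent is enough to compute the maximum likelihood state itself by the method of \cite{sgs}.

\end{document}
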